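# SHARP RATES IN THE PROTO-DIFFERENTIATION OF SUBGRADIENT MAPPINGS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A proto-derivative replaces the graph of a set-valued mapping, near one of its points, by a cone. For the subgradient mapping $\partial f$, this cone describes to first order how the stationary points of $f-\langle v,\cdot\rangle$ move with $v$. To use it as an approximation, one needs to know the size of the error.

Poliquin [15] proved that $\partial f$ is proto-differentiable when $f=g\circ F$ is "amenable". This means that $g$ is convex and piecewise linear-quadratic, $F:\mathbf R^n\to\mathbf R^m$ is $C^2$, and a basic constraint qualification holds. He identified the proto-derivative with the subgradient mapping of $\frac12f''$, where $f''$ is the second-order epi-derivative computed by Rockafellar [18].

The link between the two derivatives was later extended to primal-lower-nice functions on Hilbert spaces [11] and to prox-regular functions [16]. Poliquin and Rockafellar [17] admitted piecewise-$C^2$ outer functions. Mohammadi, Mordukhovich and Sarabi [12] weakened the constraint qualification to metric subregularity, and Mohammadi and Sarabi [13] treated parabolically regular outer functions. Spectral functions and definable prox-regular functions are studied in [7] and [14].

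These theorems assert convergence of the difference quotients, and give no rate. For semialgebraic Lipschitz mappings some positive exponent exists [3]. However, Chen, Ma and Sun [6] showed that the order of semismoothness of the projection onto a slice of the semidefinite cone can be arbitrarily small.

Our purpose is to determine the rate. Say that $\partial f$ is proto-differentiable *with order $\theta$* if, on bounded sets, the difference quotients at scale $t$ and the graph of the proto-derivative are within $O(t^\theta)$ of each other. We prove the following.

1. Let $g$ be convex and piecewise linear-quadratic, let $F$ be a $C^{2,1}$ mapping from any Banach space to $\mathbf R^m$, and assume only metric subregularity of the constraint. Then $\partial f$ is proto-differentiable with order $1/2$. If $F$ is merely $C^1$, and twice differentiable at the reference point with remainder modulus $\omega$, the error is $O(\sqrt{t+\omega(t)})$. In that case $f$ need not be prox-regular (Theorem 4.3).

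2. For amenable functions on $\mathbf R^n$ with $F\in C^{2,1}$, there is a dichotomy. The order is $1$ if the multiplier is unique or the critical cone has dimension at most one. In every other case, some cubic polynomial mapping with the same value and Jacobian as $F$ has order exactly $1/2$ (Theorem 5.2).

3. Theorem 4.3 also covers outer functions that are finite and sublinear, or indicators of closed convex cones, when two error bounds with exponent $\gamma$ hold. For $F\in C^{2,1}$ the order is then $\gamma/2$, and this cannot be improved (Example 4.5).

4. For a $C^{2,1}$ semidefinite constraint on $\mathbf R^n$ satisfying the basic constraint qualification, the worst-case order at a point of corank $p\ge2$ is exactly $1/(2^p-1)$ (Theorem 6.1).

The outer functions considered here are more special than those of [13]. The gain is in the conclusion, in the underlying space, and in the smoothness required of $F$.

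As an illustration, take a subset of a Hilbert space defined by finitely many convex $C^{2,1}$ inequalities with a Slater point. By Corollary 4.4, the projection $P$ onto it satisfies
$$P(a+h)=P(a)+P'(a;h)+O(\|h\|^{3/2})$$
at every point $a$, with no assumption of linear independence or constant rank.

**2. Proto-derivatives and their order.** Throughout, $X$ is a real Banach space and $X\times X^*$ carries the maximum norm. We write $B$ for the closed unit ball of the space at hand, $|\cdot|$ for the Euclidean norm, and $\delta_S$ for the indicator of a set $S$.

We write $v\in\partial f(x)$ if $f(x)$ is finite and $f(x+h)\ge f(x)+\langle v,h\rangle+o(\|h\|)$. For amenable functions on $\mathbf R^n$ these are the generalized subgradients used in [15].

Fix $\bar v\in\partial f(\bar x)$, and for $t>0$ put
$$\varphi_t(w)=\frac{f(\bar x+tw)-f(\bar x)-t\langle\bar v,w\rangle}{t^2},\qquad
\Gamma_t=\operatorname{gph}\partial\varphi_t=\frac{\operatorname{gph}\partial f-(\bar x,\bar v)}{t}.$$
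If the epigraphs of the $\varphi_t$ converge in the Painlevé–Kuratowski sense to that of a proper function $\varphi$, then $f$ is *twice epi-differentiable* at $\bar x$ relative to $\bar v$, with $f''_{\bar x,\bar v}=2\varphi$. If the $\Gamma_t$ converge to a set $G$, then $\partial f$ is *proto-differentiable* there, and $G$ is the graph of $(\partial f)'_{\bar x,\bar v}$.

For a closed cone $G$, we measure the error by
$$d_\rho(t)=\inf\{\varepsilon>0:\ \Gamma_t\cap\rho B\subset G+\varepsilon B,\ \ G\cap\rho B\subset\Gamma_t+\varepsilon B\}.\tag{2.1}$$
If $d_\rho(t)\to0$ for all $\rho$, then $\Gamma_t\to G$. Order $\theta$ means that $d_\rho(t)=O(t^\theta)$. Since $d_\rho(t)=\rho\,d_1(\rho t)$, the choice of $\rho$ does not affect the order.

The next lemma passes from epigraphs to subgradients. The distance between epigraphs that it uses is that of Attouch and Wets [1]. The square root is the familiar one from Ekeland's principle [9]; compare [2] for convex functions. We say that $\psi$ obeys *Fermat's rule* at $w$ if $0\in\partial\psi(w)+\partial\chi(w)$ whenever $\chi$ is convex and continuous and $\psi+\chi$ has a finite local minimum at $w$.

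LEMMA 2.1. *Given $\rho,r>0$, there is $C$ such that the following holds for all small $\varepsilon>0$. Let $\psi_1,\psi_2:X\to\mathbf R\cup\{\infty\}$, $w\in\operatorname{dom}\psi_1$ and $z\in X^*$, with $\|z\|\le\rho$. Assume that $\psi_2$ is lower semicontinuous and obeys Fermat's rule on $w+B$, and that*

(i) *$\psi_1(w')\ge\psi_1(w)+\langle z,w'-w\rangle-r\|w'-w\|^2-\varepsilon$ for all $w'\in w+2B$;*

(ii) *some $w_1\in w+\varepsilon B$ has $\psi_2(w_1)\le\psi_1(w)+\varepsilon$;*

(iii) *for each $w'\in w+B$ with $\psi_2(w')\le\psi_1(w)+\rho+1$, some $w''\in w'+\varepsilon B$ has $\psi_1(w'')\le\psi_2(w')+\varepsilon$.*

*Then $\operatorname{dist}((w,z),\operatorname{gph}\partial\psi_2)\le C\sqrt\varepsilon$.*

*Proof.* Let $J(w')=\psi_2(w')-\psi_1(w)-\langle z,w'-w\rangle+(2r+1)\|w'-w\|^2$. We claim that, with $C_1$ depending only on $\rho$ and $r$,
$$J(w_1)\le C_1\varepsilon,\qquad J(w')\ge\|w'-w\|^2-C_1\varepsilon\quad\text{on }w+B.\tag{2.2}$$
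The first inequality follows from (ii). The second is clear if $\psi_2(w')>\psi_1(w)+\rho+1$. Otherwise (iii) and (i) give
$$\psi_2(w')\ge\psi_1(w)+\langle z,w'-w\rangle-2r\|w'-w\|^2-(\rho+2)\varepsilon-2r\varepsilon^2,$$
which proves the claim.

By Ekeland's principle, there is $w_2$ with $\|w_2-w_1\|\le2C_1\sqrt\varepsilon$ that minimizes $J+\sqrt\varepsilon\,\|\cdot-w_2\|$ on $w+B$. For small $\varepsilon$ it is an interior point. Fermat's rule gives $z_2\in\partial\psi_2(w_2)$ with $\|z_2-z\|\le(4r+2)\|w_2-w\|+\sqrt\varepsilon$. ∎

**3. The composite functions.** Let $f=g\circ F$, where $F:X\to\mathbf R^m$ and $g:\mathbf R^m\to\mathbf R\cup\{\infty\}$ is closed, proper and convex. We translate so that $\bar x=0$, $F(0)=0$ and $g(0)=0$, and make three assumptions.

**(H1)** The mapping $F$ is $C^1$ near $0$, with $A=\nabla F(0)$. There is $Q:X\to\mathbf R^m$, positively homogeneous of degree two and with Lipschitz Fréchet derivative, such that
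$$\|\nabla F(x)-A-\nabla Q(x)\|\le\omega(\|x\|)\|x\|\quad\text{near }0.$$
Here $\omega$ is concave and nondecreasing, and $\omega(t)\to0$ as $t\downarrow0$.

**(H2)** There is a closed convex cone $T$ such that, near $0$, we have $g=\sigma+q$ on $T$ and $g=\infty$ off $T$. The function $\sigma$ is sublinear with domain $T$, and Lipschitz on $T$. The function $q:T\to\mathbf R$ is positively homogeneous of degree two and Lipschitz on bounded sets.

**(H3)** There is $\kappa>0$ with $\operatorname{dist}(x,F^{-1}(T))\le\kappa\operatorname{dist}(F(x),T)$ for $x$ near $0$.

Assumption (H1) gives $|F(x)-Ax-Q(x)|\le\omega(\|x\|)\|x\|^2$, and concavity gives $\omega(Rt)\le R\,\omega(t)$ for $R\ge1$. It holds, with $Q(w)=\frac12\nabla^2F(0)(w,w)$, whenever $F$ is $C^1$ and twice Fréchet differentiable at $0$. For $F\in C^{2,\theta}$ one can take $\omega(t)=Ct^\theta$. It also holds for $F(x)=\int_0^xs^2\sin(s^{-2})\,ds$, which is not prox-regular at $0$.

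Assumption (H2) holds for convex piecewise linear-quadratic functions, finite sublinear functions, and indicators of closed convex cones. It implies that $\sigma$ is the support function of $Y=\partial g(0)$.

Assumption (H3) is the metric subregularity condition of [12]. By Robinson's stability theorem (see [4]), it follows from the *basic constraint qualification* (b.c.q.): $N_T(0)\cap\ker A^*=\{0\}$.

Adding to $g$ the indicator of a small ball changes nothing near $0$. In this section and the next we may therefore assume that $g$ is $\ell$-Lipschitz on a compact domain $D$, which agrees with $T$ near $0$. Following [15] and [5], we use the Lipschitz extensions
$$g_L(u)=\min_{u'\in D}\{g(u')+L|u-u'|\},\qquad L\ge\ell.$$
They are convex, agree with $g$ on $D$, and satisfy $g_L\ge g_\ell+(L-\ell)\operatorname{dist}(\cdot,D)$. For $u\in D$ we have $\partial g_L(u)\subset\partial g(u)\cap LB$.

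The following exact penalty lemma is standard in $\mathbf R^n$; compare [12].

LEMMA 3.1. *There are an open ball $U$ about $0$ and numbers $L(M)\ge\ell$, for $M\ge0$, such that the following hold for $x\in U$.*

(a) *If $L\ge L(M)$, there is $x'$ with $\|x'-x\|\le2\kappa\operatorname{dist}(F(x),T)$ and $f(x')+M\|x'-x\|\le g_L(F(x))$.*

(b) *If $f+\chi$ has a finite local minimum at $x$, with $\chi$ convex and $M$-Lipschitz near $x$, then $-\nabla F(x)^*y\in\partial\chi(x)$ for some $y\in\partial g(F(x))\cap L(M)B$.*

(c) *We have $\partial f(x)=\nabla F(x)^*\partial g(F(x))$. A subgradient of norm less than $M$ can be represented with a multiplier in $L(M)B$.*

*Proof.* (a) Let $\lambda$ be a Lipschitz constant of $F$ near $0$. Use (H3) to choose $x'\in F^{-1}(D)$ within the stated distance. Then
$$f(x')=g_\ell(F(x'))\le g_\ell(F(x))+\ell\lambda\|x'-x\|.$$
Near $0$ the distances to $D$ and to $T$ agree, so $L(M)=\ell+2\kappa(\ell\lambda+M)$ will do.

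(b) Put $L=L(M)$. For $x_1$ near $x$, the point $x_1'$ given by (a) is also near $x$. Hence
$$f(x)+\chi(x)\le f(x_1')+\chi(x_1')\le g_L(F(x_1))+\chi(x_1).$$
Thus $x$ is a local minimizer of $g_L\circ F+\chi$. Comparing directional derivatives shows that $h=0$ minimizes the convex function $g_L(F(x)+\nabla F(x)h)+\chi(x+h)$. Convex subgradient calculus now gives $y$.

(c) The inclusion $\supset$ follows from the convexity of $g$. For $v\in\partial f(x)$, apply (b) with $\chi=-\langle v,\cdot\rangle+\varepsilon\|\cdot-x\|$ and let $\varepsilon\downarrow0$. ∎

Fix $\bar v\in\partial f(0)$. The *multiplier set* and the *critical cone* are
$$\Lambda=\{y\in Y:A^*y=\bar v\},\qquad K=\{w:\sigma(Aw)=\langle\bar v,w\rangle\}.$$
By the lemma, $\Lambda$ is nonempty. Thus $\sigma(Aw)\ge\langle\bar v,w\rangle$ for all $w$, and $K$ is a closed convex cone containing $\ker A$. Our last assumption is a pair of error bounds, with an exponent $\gamma\in(0,1]$.

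**(H4)** There is $\bar y\in\Lambda$ such that, for $y\in Y$, $w\in X$ and $u\in T$ in any given bounded sets, and for some constant $c$,
$$\operatorname{dist}(y,\Lambda)\le c\|A^*y-\bar v\|^\gamma,\qquad
\operatorname{dist}(w,K)\le c\big(|Aw-u|+\sigma(u)-\langle\bar y,u\rangle\big)^\gamma.$$

*When $g$ is piecewise linear-quadratic, (H4) holds automatically with $\gamma=1$.* Indeed, $\sigma$ and $Y$ are then polyhedral, and Hoffman's bound [10] applies to the systems defining $\Lambda$ and $AK$ in $\mathbf R^m$. One also uses $\operatorname{dist}(w,K)\le C\operatorname{dist}(Aw,AK)$, which holds because $A$ has finite rank and $\ker A\subset K$.

**4. The rate of proto-differentiation.** In this section (H1)–(H4) are in force. Constants, including those in $O(\cdot)$, are uniform for $w$ and $z$ in bounded sets and for small $t$. Put $\varepsilon_t=t^\gamma+\omega(t)$, and define
$$\varphi_0(w)=q(Aw),\qquad\varphi(w)=q(Aw)+\sup_{y\in\Lambda}\langle y,Q(w)\rangle\qquad(w\in K).\tag{4.1}$$
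Both functions are $\infty$ off $K$. The function $\varphi_0$ is convex, because on bounded subsets of $K$ it equals $t^{-2}[g(tAw)-t\langle\bar v,w\rangle]$ for small $t$.

Fix $L\ge\max\{L(\|\bar v\|),|\bar y|+1\}$ and let $\Lambda_0=\Lambda\cap3LB$. We first compare the functions $\varphi_t$ and $\varphi$.

PROPOSITION 4.1. *For $w\in K$, the supremum in (4.1) is attained in $\Lambda_0$. For each $R$ there is $C$ such that the following hold for small $t$ and $\|w\|\le R$.*

(a) *If $w\in K$, there is $w'$ with $\|w'-w\|\le C\varepsilon_t$ and $\varphi_t(w')\le\varphi(w)+C\varepsilon_t$.*

(b) *If $\varphi_t(w)\le R$, there is $w'\in K$ with $\|w'-w\|\le C\varepsilon_t$ and $\varphi(w')\le\varphi_t(w)+C\varepsilon_t$.*

*Proof.* (a) Let $b=Q(w)$ and $\mu=\max_{y\in\Lambda_0}\langle y,b\rangle$. Let $\sigma_L$ be the support function of $Y\cap LB$.

If $y\in Y\cap LB$, its nearest point in $\Lambda$ is within $2L$ of it, and so lies in $\Lambda_0$. Thus (H4) gives $\langle y,b\rangle\le\mu+c|b|\,\|A^*y-\bar v\|^\gamma$. Put $\varrho=c|b|t^{\gamma-1}$. The minimax theorem and the inequality $s^\gamma\le t^\gamma+t^{\gamma-1}s$, valid for $s\ge0$, yield
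$$\inf_{\|h\|\le\varrho}\{\sigma_L(Ah+b)-\langle\bar v,h\rangle\}
=\max_{y\in Y\cap LB}\{\langle y,b\rangle-\varrho\|A^*y-\bar v\|\}\le\mu+c|b|t^\gamma.$$
Choose $h$ attaining the infimum to within $t^\gamma$, and set $x=tw+t^2h$ and $u=F(x)$. Since $t\|h\|=O(t^\gamma)$,
$$u=tAw+t^2(Ah+b)+O(t^2\varepsilon_t).$$
The function $\sigma_L$ is sublinear and Lipschitz, and $\sigma_L(Aw)\le\sigma(Aw)=\langle\bar v,w\rangle$. Therefore
$$\sigma_L(u)-\langle\bar v,x\rangle\le t^2(\mu+C\varepsilon_t).\tag{4.2}$$

Now $\sigma_L$ is the inf-convolution of $\sigma$ and $L|\cdot|$. Since $\sigma\ge\langle\bar y,\cdot\rangle$ and $|\bar y|\le L-1$, it is attained: $\sigma_L(u)=\sigma(u')+L|u-u'|$ for some $u'\in T$. The same two facts give
$$|u-u'|\le\sigma_L(u)-\langle\bar y,u\rangle=O(t^2),$$
where we used (4.2) and $\langle\bar y,u\rangle=\langle\bar v,x\rangle+O(t^2)$. Hence $u'/t=Aw+O(t^\gamma)$, and
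$$g_L(u)\le g(u')+L|u-u'|=\sigma_L(u)+q(u')\le\sigma_L(u)+t^2(q(Aw)+Ct^\gamma).$$
Lemma 3.1(a) provides $x'=x+O(t^2)$ with $f(x')-\langle\bar v,x'\rangle\le g_L(u)-\langle\bar v,x\rangle$. So $w'=x'/t$ satisfies
$$\|w'-w\|=O(t^\gamma),\qquad\varphi_t(w')\le\varphi_0(w)+\mu+C\varepsilon_t.\tag{4.3}$$

(b) Put $u=F(tw)/t$. Then $u\in T$ and $u=Aw+tQ(w)+O(t\omega(t))$. For every $y\in\Lambda$,
$$\varphi_t(w)=\frac{\sigma(u)-\langle y,u\rangle}{t}+q(u)+\langle y,Q(w)\rangle+O(|y|\omega(t)),$$
and the first term on the right is nonnegative. Taking $y=\bar y$ shows that $\sigma(u)-\langle\bar y,u\rangle=O(t)$. By (H4), there is $w'\in K$ with $\|w'-w\|=O(t^\gamma)$. It follows that
$$\varphi_0(w')+\langle y,Q(w')\rangle\le\varphi_t(w)+C(1+|y|)\varepsilon_t\qquad(y\in\Lambda).\tag{4.4}$$

Finally, fix $w\in K$ and $y\in\Lambda$. Apply (4.4) starting from the point constructed in (4.3), and let $t\downarrow0$. This gives $\langle y,Q(w)\rangle\le\mu$, which is the first assertion. Maximizing over $y\in\Lambda_0$ in (4.4) then proves (b). ∎

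For $w\in K$, let $\Lambda(w)$ be the set of maximizers in (4.1).

LEMMA 4.2. *The function $\varphi$ obeys Fermat's rule, the cone $\operatorname{gph}\partial\varphi$ is closed, and*
$$\partial\varphi(w)=\partial\varphi_0(w)+\nabla Q(w)^*\Lambda(w)\qquad(w\in K).\tag{4.5}$$
*There is $r>0$ such that*
$$\varphi(w+h)\ge\varphi(w)+\langle z,h\rangle-r\|h\|^2\quad\text{whenever }z\in\partial\varphi(w),\ h\in X.\tag{4.6}$$
*If $X$ is a Hilbert space, $\varphi+r\|\cdot\|^2$ is convex.*

*Proof.* Choose $r$ so that $\langle y,Q\rangle$ has a $2r$-Lipschitz derivative for all $y\in\Lambda_0$. The last assertion is then clear. For $w\in K$, the convex function
$$\Phi(h)=\varphi_0(w+h)+\max_{y\in\Lambda_0}\langle y,Q(w)+\nabla Q(w)h\rangle$$
has the same domain as $\varphi(w+\cdot)$, and differs from it there by at most $r\|h\|^2$. Hence $\partial\varphi(w)=\partial\Phi(0)$, and (4.6) holds. Fermat's rule follows from the convex sum rule. The graph is closed by (4.6) and the continuity of $\varphi$ on the closed set $K$.

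Convex calculus gives (4.5) with $\Lambda(w)\cap\Lambda_0$ in place of $\Lambda(w)$. Every other $y\in\Lambda(w)$ also produces subgradients, because $\varphi_0+\langle y,Q\rangle$ minorizes $\varphi$ and agrees with it at $w$. ∎

We can now prove the main theorem. From here on, $G=\operatorname{gph}\partial\varphi$ in (2.1).

THEOREM 4.3. *Let $X$ be a Banach space, let $\bar v\in\partial f(0)$, and assume* (H1)–(H4). *Then $f$ is twice epi-differentiable and $\partial f$ is proto-differentiable at $0$ relative to $\bar v$, with*
$$f''_{0,\bar v}=2\varphi,\qquad(\partial f)'_{0,\bar v}=\partial\big(\tfrac12f''_{0,\bar v}\big),$$
*as given by (4.1) and (4.5). For every $\rho>0$,*
$$d_\rho(t)=O\Big(\sqrt{t^\gamma+\omega(t)}\Big).$$
*In particular, if $g$ is convex piecewise linear-quadratic and only* (H1) *and* (H3) *are assumed, then $d_\rho(t)=O(\sqrt{t+\omega(t)})$. If also $F\in C^{2,1}$, the order is $1/2$.*

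*Proof.* Proposition 4.1 and the lower semicontinuity of $\varphi$ give the epi-convergence of $\varphi_t$ to $\varphi$. For the estimate we apply Lemma 2.1 twice, with $\varepsilon=C\varepsilon_t$. Fermat's rule holds for $\varphi$ by Lemma 4.2. It holds for $\varphi_t$ on any given bounded set, for small $t$, by Lemma 3.1(b) and (c).

Let $(w,z)\in G\cap\rho B$, and take $\psi_1=\varphi$, $\psi_2=\varphi_t$. Condition (i) follows from (4.6). As $\varphi$ is bounded on $K\cap\rho B$, conditions (ii) and (iii) follow from Proposition 4.1(a) and (b). Thus $\operatorname{dist}((w,z),\Gamma_t)=O(\sqrt{\varepsilon_t})$.

Now let $(w,z)\in\Gamma_t\cap\rho B$. By Lemma 3.1(c), $\bar v+tz=\nabla F(tw)^*y$ for some $y\in\partial g(F(tw))$ that is bounded independently of $t,w,z$. For $\|w'\|\le\rho+2$, (H1) gives
$$|F(tw')-F(tw)-t\nabla F(tw)(w'-w)|\le Ct^2\big(\|w'-w\|^2+\omega(t)\big).$$
Together with $f(tw')\ge f(tw)+\langle y,F(tw')-F(tw)\rangle$, this yields
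$$\varphi_t(w')\ge\varphi_t(w)+\langle z,w'-w\rangle-C\|w'-w\|^2-C\omega(t).$$
This is condition (i) for $\psi_1=\varphi_t$. Taking $w'=0$ also bounds $\varphi_t(w)$ from above. So (ii) and (iii) hold for $\psi_2=\varphi$, by Proposition 4.1(b) and (a). Thus $\operatorname{dist}((w,z),G)=O(\sqrt{\varepsilon_t})$. ∎

COROLLARY 4.4. *Assume in addition that $X$ is a Hilbert space and that $f$ is closed and convex. Then, as $h\to0$,*
$$\operatorname{prox}_f(\bar v+h)=\operatorname{prox}_\varphi(h)+O\Big(\|h\|\sqrt{\|h\|^\gamma+\omega(\|h\|)}\Big).$$

*Proof.* Put $t=\|h\|$, $w=\operatorname{prox}_f(\bar v+h)/t$ and $z=h/t-w$. Since $\operatorname{prox}_f$ is nonexpansive and vanishes at $\bar v$, we have $(w,z)\in\Gamma_t\cap2B$. Choose $(w',z')\in G$ within $O(\sqrt{\varepsilon_t})$ of $(w,z)$. The function $\varphi$ is convex, being an epi-limit of convex functions, so $w'=\operatorname{prox}_\varphi(w'+z')$. It remains to use that $\operatorname{prox}_\varphi$ is nonexpansive and positively homogeneous. ∎

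*Example* 4.5. The order $\gamma/2$ cannot be improved for any $\gamma\in(0,1)$. (The case $\gamma=1$ is settled in Section 5.) Let $g$ be the support function of
$$Y=\operatorname{conv}\Big(\{(1,0,0)\}\cup\{(0,y_2,y_3):|y_2|^{1/\gamma}\le y_3\le1\}\Big).$$
Let $F(x)=(x_2^2,x_1^2,-x_3)$ and $\bar v=0$. Then $\Lambda=[0,1]\times\{0\}\times\{0\}$, $K=\{w_3\ge0\}$ and $\varphi(w)=w_2^2+\delta_K(w)$. Assumption (H4) holds with $\bar y=0$, because $|y_2|\le y_3^\gamma$ on $Y$ and $\sigma(Aw)=\operatorname{dist}(w,K)$.

At $w=(1,\sqrt{(1-\gamma)t^\gamma},\gamma t^\gamma)$, the point $(0,t^\gamma,t)$ maximizes $\langle\cdot,F(tw)\rangle$ over $Y$. Hence $(w,z)\in\Gamma_t$ for $z=(2t^\gamma,0,-1)$. Since $z_2=2w_2$ everywhere on $G$, the distance from $(w,z)$ to $G$ is at least a positive multiple of $t^{\gamma/2}$.

**5. The exact order for amenable functions.** From now on $X=\mathbf R^n$. In this setting one of the two inclusions in (2.1) implies the other. The proof uses Minty's parametrization of a monotone graph.

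LEMMA 5.1. *Assume* (H1)–(H4), *and let $\eta_t>0$ tend to $0$. If $\operatorname{dist}((w,z),G)=O(\eta_t)$ uniformly on $\Gamma_t\cap\rho B$ for every $\rho$, then $d_\rho(t)=O(\eta_t)$ for every $\rho$.*

*Proof.* Let $(w,z)\in G\cap\rho B$. Form the function $J$ of Lemma 2.1 with $\psi_1=\varphi$ and $\psi_2=\varphi_t$. By (2.2), for small $t$ it attains its minimum over $w+B$ at an interior point $w_t$. So $(w_t,z_t)\in\Gamma_t$, where $z_t=z-(4r+2)(w_t-w)$, and these points are bounded.

Choose $(w',z')\in G$ within $O(\eta_t)$ of $(w_t,z_t)$. Then $z'-z=-(4r+2)(w'-w)+O(\eta_t)$. On the other hand, (4.6) gives $\langle z'-z,w'-w\rangle\ge-2r|w'-w|^2$. Hence $|w'-w|=O(\eta_t)$, and so $(w_t,z_t)$ is within $O(\eta_t)$ of $(w,z)$. ∎

Let $g$ be convex and piecewise linear-quadratic. Then $\operatorname{gph}\partial g$ is a finite union of polyhedra [19, 12.30], which we call *pieces*. For $y\in Y$, let $N(y)=\{u:\sigma(u)=\langle y,u\rangle\}$ and $q_y=q+\delta_{N(y)}$. We need two facts.

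First, the tangent cone to $\operatorname{gph}\partial g$ at $(0,y)$ is $\operatorname{gph}\partial q_y$. This is Theorem 4.3 with $F$ the identity. Second, for $y\in\Lambda$ we have $\varphi_0=q_y\circ A$, so that $A^*\partial q_y(Aw)\subset\partial\varphi_0(w)$.

Note that $\Lambda$ and $K$ depend only on $g$, $A$ and $\bar v$. Under the b.c.q., $\Lambda$ is a polytope.

THEOREM 5.2. *Let $X=\mathbf R^n$, let $g$ be convex piecewise linear-quadratic, and assume* (H1) *and the b.c.q.*

(a) *If $\Lambda$ is a singleton or $\dim K\le1$, then $d_\rho(t)=O(t+\omega(t))$.*

(b) *Otherwise, for each $\theta\in(0,1]$ there is $\tilde F\in C^{2,\theta}$, with $\tilde F(0)=0$ and $\nabla\tilde F(0)=A$, such that $g\circ\tilde F$ has*
$$\liminf_{t\downarrow0}\,t^{-\theta/2}d_\rho(t)>0.$$
*For $\theta=1$, the mapping $\tilde F$ can be taken to be a cubic polynomial.*

*Proof.* (a) Let $(w,z)\in\Gamma_t\cap\rho B$, and choose a bounded multiplier $y\in\partial g(F(tw))$ for $\bar v+tz$. Both $|F(tw)|$ and $|A^*y-\bar v|$ are $O(t)$.

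There are finitely many pieces, and they are closed. So, for small $t$, any piece containing $(F(tw),y)$ also contains a point $(0,y_0)$ with $y_0\in\Lambda$. By Hoffman's bound we may choose it with $|y-y_0|=O(t)$.

Let $\Theta$ be the tangent cone to this piece at $(0,y_0)$, and let $\zeta=(y-y_0)/t$. Then
$$(F(tw)/t,\zeta)\in\Theta\subset\operatorname{gph}\partial q_{y_0}.$$
Only finitely many cones $\Theta$ can occur, and $|F(tw)/t-Aw|=O(t|w|^2)$. Hoffman's bound therefore gives $(w',\zeta')$ with
$$(Aw',\zeta')\in\Theta,\qquad|w'-w|+|\zeta'-\zeta|=O(t|w|^2).$$
It follows that $w'\in K$, that $A^*\zeta'\in\partial\varphi_0(w')$, and that
$$z=A^*\zeta+\nabla Q(w)^*y+O(\omega(t))=A^*\zeta'+\nabla Q(w')^*y_0+O(t+\omega(t)).$$
In view of (4.5) and Lemma 5.1, it suffices to prove that $\operatorname{dist}(y_0,\Lambda(w'))=O(t+\omega(t))$.

This is trivial if $\Lambda$ is a singleton or $w'=0$. In the remaining case $w'=|w'|e$, where $e$ is one of at most two unit vectors in $K$, and $|w|/2\le|w'|\le2|w|$ for small $t$. For $y_1\in\Lambda$ we have $\langle y_1-y_0,Aw\rangle=0$. We also have $\langle y_1-y_0,F(tw)\rangle\le0$, because $F(tw)\in N(y_0)$. Hence
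$$\langle y_1-y_0,Q(w)\rangle\le C\omega(t)|w|^2.$$
As $|Q(w')-Q(w)|=O(t|w|^3)$, we obtain $\langle y_1-y_0,Q(e)\rangle\le C(t+\omega(t))$ for all $y_1\in\Lambda$. Hoffman's bound for the linear program $\max_{\Lambda}\langle\cdot,Q(e)\rangle$ completes the proof of (a).

(b) Let $V=\operatorname{span}K$. As $\varphi_0$ is piecewise quadratic, there is $w_0\ne0$ in the relative interior of $K$ near which $\varphi_0|_V$ is a quadratic form $P$. Choose $e\in V$ independent of $w_0$, and linear forms $l_1,l_2$ with
$$l_1(w_0)=l_2(e)=1,\qquad l_1(e)=l_2(w_0)=0.$$
Choose $a\in\mathbf R^m$ such that the minimum $a_-$ and the maximum $a_+$ of $\langle a,\cdot\rangle$ on $\Lambda$ differ. Put
$$\tilde F(x)=Ax+\big(l_2(x)^2-|l_1(x)|^{2+\theta}\big)a,$$
with $l_1(x)^3$ in place of $|l_1(x)|^3$ when $\theta=1$.

For this mapping $\varphi=\varphi_0+a_+l_2^2$. So the linear function
$$E(w,z)=\langle z,e\rangle-\nabla P(w)e-2a_+l_2(w)\qquad(w\in V,\ z\in\mathbf R^n)$$
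vanishes at all $(w,z)\in G$ with $w$ near $w_0$.

Let $s=t^{\theta/2}$ and $w=w_0+se\in K$. Then $\tilde F(tw)=tAw$. Take $y\in\Lambda$ with $\langle a,y\rangle=a_-$. The convex function $q_y$ is Lipschitz on bounded subsets of its domain, so it has a subgradient $\zeta$ at $Aw$ that stays bounded as $t\downarrow0$. A finite union of polyhedra agrees locally with its translated tangent cone. Hence $y+t\zeta\in\partial g(tAw)$ for small $t$, and $(w,z)\in\Gamma_t$ for
$$z=A^*\zeta+\langle a,y+t\zeta\rangle\big(2s\,l_2-(2+\theta)t^\theta l_1\big).$$
These points are bounded. Since $A^*\zeta\in\partial\varphi_0(w)$, we have $\langle A^*\zeta,e\rangle=\nabla P(w)e$. Therefore
$$E(w,z)=-2(a_+-a_-)s+O(ts),$$
and $\operatorname{dist}((w,z),G)$ is at least a positive multiple of $s$. ∎

The simplest instance of (b) is $f(x)=\max\{0,x_2^2-x_1^3\}$ on $\mathbf R^2$, with $\bar v=0$. Its order is exactly $1/2$.

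**6. Semidefinite constraints.** Let $\mathbf S^p$ denote the symmetric matrices of order $p$, and $\mathbf S^p_+$ the positive semidefinite cone.

THEOREM 6.1. *Let $f$ be the indicator of $\{x\in\mathbf R^n:F(x)\preceq0\}$, where $F$ is a $C^{2,1}$ mapping into the symmetric matrices. Let $\bar x$ be a feasible point at which the b.c.q. holds and $\dim\ker F(\bar x)=p\ge2$. Then $\partial f$ is proto-differentiable at $\bar x$, relative to every $\bar v\in\partial f(\bar x)$, with order*
$$\nu=\frac1{2^p-1}.$$
*For each $p\ge2$ there are such data, with $F$ a quadratic polynomial, for which $\liminf_{t\downarrow0}t^{-\nu}d_\rho(t)>0$.*

The proof rests on Sturm's error bound [20]; see also [8, Section 4.5]. Let $\mathcal L$ be an affine subspace of $\mathbf S^p$ containing a positive semidefinite matrix of rank $k\ge0$. Then, for $Z$ in a bounded subset of $\mathbf S^p_+$,
$$\operatorname{dist}(Z,\mathcal L\cap\mathbf S^p_+)\le C\operatorname{dist}(Z,\mathcal L)^{2^{-d}},\qquad d=p-\max\{k,1\}.\tag{6.1}$$
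Sturm's bound has the singularity degree in place of $d$, and that degree is at most $d$.

We also need a refinement, which isolates the first step of facial reduction. Put $\beta=2^{1-p}$, so that $\nu=\beta/(2-\beta)\le\beta\le1/2$.

LEMMA 6.2. *Let $W\succeq0$ be nonzero and orthogonal to the nonempty set $\mathcal L\cap\mathbf S^p_+$. For $Z$ in a bounded subset of $\mathbf S^p_+$,*
$$\operatorname{dist}(Z,\mathcal L\cap\mathbf S^p_+)\le C\big(\langle W,Z\rangle^\beta+\operatorname{dist}(Z,\mathcal L)^{2\beta}\big).$$
*If $\operatorname{rank}W\ge2$, the first exponent can be raised to $2\beta$.*

*Proof.* Let $j=\operatorname{rank}W$. If $j=p$, then $\mathcal L\cap\mathbf S^p_+=\{0\}$ and $|Z|\le C\langle W,Z\rangle$.

Otherwise, identify $\mathbf S^{p-j}$ with the matrices supported on $\ker W$; this subspace contains $\mathcal L\cap\mathbf S^p_+$. The compression $Z'\succeq0$ of $Z$ to $\ker W$ satisfies $|Z-Z'|\le C\langle W,Z\rangle^{1/2}$. Moreover $\operatorname{dist}(Z',\mathcal L\cap\mathbf S^{p-j})\le C\operatorname{dist}(Z',\mathcal L)$. Applying (6.1) in $\mathbf S^{p-j}$ gives the bound
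$$C\big(\langle W,Z\rangle^{1/2}+\operatorname{dist}(Z,\mathcal L)\big)^{2^j\beta},$$
and both assertions follow. ∎

*Proof of Theorem* 6.1. Passing to the Schur complement of the negative definite block of $F(\bar x)$ preserves the feasible set near $\bar x$, the smoothness and the b.c.q. So we may assume that $\bar x=0$ and $F(0)=0\in\mathbf S^p$. Then $T=-\mathbf S^p_+$, $Y=\mathbf S^p_+$, $q=0$ and $\omega(t)=O(t)$.

For $\bar y\in\Lambda$, put $\mathcal L=\operatorname{rge}A\cap\bar y^\perp$, so that $\mathcal L\cap\mathbf S^p_+=-AK$. If $\bar y\ne0$, Lemma 6.2 with $W=\bar y$ gives, for bounded $w$ and bounded $u\preceq0$,
$$\operatorname{dist}(w,K)\le C\big((-\langle\bar y,u\rangle)^\beta+|Aw-u|^{2\beta}\big).\tag{6.2}$$

*Case* 1: *$\Lambda$ contains a matrix $\bar y$ of rank at least two.* The first exponent in (6.2) improves to $2\beta$, and (6.1) gives the exponent $2\beta$ for $\Lambda$. So (H4) holds with $\gamma=2\beta$, and Theorem 4.3 gives order $\beta\ge\nu$.

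*Case* 2: *$0\in\Lambda$.* Then $\bar v=0$. The b.c.q. gives $|y|\le C|A^*y|$ on $Y$, and $\operatorname{dist}(w,K)\le C\operatorname{dist}(Aw,T)$. So (H4) holds with $\gamma=1$, and the order is $1/2\ge\nu$.

*Case* 3: *every element of $\Lambda$ has rank one.* By convexity $\Lambda$ lies in a ray, and by the b.c.q. it is a single point $\bar y$. Now (H4) holds with $\gamma=\beta$, and
$$G=\{(w,\zeta+\nabla Q(w)^*\bar y):\zeta\in N_K(w)\}.$$
The order $\beta/2$ given by Theorem 4.3 is too small here, so we verify the hypothesis of Lemma 5.1 directly.

Let $(w,z)\in\Gamma_t\cap\rho B$, with a bounded multiplier $y\succeq0$. Put
$$u=F(tw)/t,\qquad\zeta=(A^*y-\bar v)/t,\qquad\mu=-\langle\bar y,u\rangle/t\ge0.$$
Then $u=Aw+O(t)$, $\langle y,u\rangle=0$ and $z=\zeta+\nabla Q(w)^*y+O(t)$. The vector $\zeta$ is bounded, and it lies in the polar cone $K^\circ$ because $y\succeq0$. By (6.1), $|y-\bar y|=O(t^\beta)$. Also
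$$\mu=\langle y-\bar y,u\rangle/t=\langle\zeta,w\rangle+O(|y-\bar y|),$$
so $\mu$ is bounded.

Let $w'$ be the projection of $w$ onto $K$. By (6.2),
$$|w-w'|\le C\big((t\mu)^\beta+t^{2\beta}\big)=O(t^\beta).$$
Thus $z=\zeta+\nabla Q(w')^*\bar y+O(t^\beta)$, and it remains to prove that
$$\operatorname{dist}((w',\zeta),\operatorname{gph}N_K)=O(t^\nu).\tag{6.3}$$
Young's inequality gives $C(t\mu)^\beta-\mu\le C't^{\beta/(1-\beta)}$. Both $\beta/(1-\beta)$ and $2\beta$ are at least $2\nu$. Therefore
$$0\le-\langle\zeta,w'\rangle\le-\mu+C|y-\bar y|+C|w-w'|\le C\big(|y-\bar y|+t^{2\nu}\big).\tag{6.4}$$

For $w_0\in K$, the matrix $W=-Aw_0\succeq0$ is orthogonal to $\Lambda$, and $\langle W,y\rangle=-t\langle\zeta,w_0\rangle$. We apply Lemma 6.2 to this $W$ and to the affine subspace $\{y':A^*y'=\bar v\}$.

Suppose first that $w_0$ can be chosen with $\operatorname{rank}W\ge2$. Then $|y-\bar y|=O(t^{2\beta})$, so $-\langle\zeta,w'\rangle=O(t^{2\nu})$. Write $w'+\zeta=a+a^\circ$, with $a\in K$ and $a^\circ\in K^\circ$ orthogonal. Then $(a,a^\circ)\in\operatorname{gph}N_K$, and
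$$|w'-a|^2=|\zeta-a^\circ|^2=\langle w'-a,a^\circ-\zeta\rangle\le-\langle\zeta,w'\rangle.$$
This gives (6.3).

Otherwise all matrices in the convex cone $AK$ have rank at most one. If $AK=\{0\}$, then $K$ is a subspace and (6.3) is trivial. If not, $K=\ker A+\mathbf R_+w_0$ for some $w_0$ with $Aw_0\ne0$. Write $w'\in sw_0+\ker A$, and put $\tau=-\langle\zeta,w_0\rangle\ge0$. Since $\zeta\perp\ker A$, the distance in (6.3) is at most $Cm$, where $m=\min\{s,\tau\}$.

Lemma 6.2 gives $|y-\bar y|\le C((t\tau)^\beta+t^{2\beta})$. So (6.4) becomes $s\tau\le C((t\tau)^\beta+t^{2\nu})$. If $m>0$, division by $\tau$ yields
$$m\le C\big(t^\beta m^{\beta-1}+t^{2\nu}m^{-1}\big).$$
As $\beta=\nu(2-\beta)$, this forces $m=O(t^\nu)$. Thus (6.3) holds, and the order is $\nu$ in all cases.

*Sharpness.* We adapt the chain of squarings in Sturm's example [20]. Let $d=p-1$, and use variables $x=(x_0,\dots,x_d,s)$. Write $\xi_j=x_j$ for $j\le d$ and $\xi_{d+1}=s^2$. Let $F=-M$, where $M(x)\in\mathbf S^p$ is indexed by $0,\dots,d$ and has as its only nonzero entries
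$$M_{jj}=x_j\quad(0\le j\le d),\qquad M_{0j}=M_{j0}=-\xi_{j+1}/2\quad(1\le j\le d).$$
The components of $A^*y$ are $-y_{00}$, $-y_{11}$, then $y_{0,j-1}-y_{jj}$ for $2\le j\le d$, and finally $0$. It follows that the b.c.q. holds at $0$.

For $\bar v=(-1,0,\dots,0)$ we find that $\Lambda=\{e_0e_0^\top\}$ and $\varphi=\delta_K$, where
$$K=\{w:w_0=w_2=\dots=w_d=0,\ w_1\ge0\}.$$
So $w_1z_1=0$ on $G$.

Put $\tau=t^\nu$, $\eta_0=1$ and $\eta_j=(t\tau)^{2^{-j}}$ for $1\le j\le d$. Define $x$ by
$$s=t,\qquad\xi_j=\frac{\xi_{j+1}}{2\eta_j}\quad(j=d,\dots,1),\qquad x_0=\sum_{j=1}^d\xi_j\eta_j^2.$$
Then
$$M(x)=\sum_{j=1}^d\xi_j(e_j-\eta_je_0)(e_j-\eta_je_0)^\top\succeq0,\qquad M(x)\eta=0.$$
Hence $y=\eta\eta^\top\in\partial g(F(x))$. Since $\eta_1^2=t\tau$ and $\eta_j^2=\eta_{j-1}$ for $j\ge2$, we obtain $(w,z)\in\Gamma_t$ with
$$w=x/t,\qquad z=(0,-\tau,0,\dots,0,2\eta_d).$$
Finally $\prod_{j=1}^d\eta_j=(t\tau)^{1-\beta}$, so that
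$$w_1=2^{-d}t^\beta\tau^{\beta-1}=2^{-d}\tau.$$
For small $t$ we have $0<x_j\le d\,x_1$ for all $j$, so $(w,z)$ is bounded. Its distance from $G$ is at least $\min\{w_1,|z_1|\}=2^{-d}t^\nu$. ∎
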